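\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\def\rr{\mathbb{R}}
\def\nn{\mathbb{N}}
\def\zz{\mathbb{Z}}
\def\ee{\mathbb{E}}
\def\pp{\mathbb{P}}
\def\tor{\mathbb{T}^{d}}
\def\Leb{\mathrm{Leb}}
\def\Lip{\mathrm{Lip}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\dist{\mathrm{dist}}
\def\Risk{\mathrm{Risk}}
\def\dd{\,\mathrm{d}}
\def\Sys{\mathcal{S}}
\def\E{\mathcal{E}_{n}}
\def\Eobs{\widetilde{\mathcal{E}}_{n}}

\title{Worst-case fluctuations for chaos plus noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $y_{j}=x_{j}+\xi_{j}$, where $(\xi_j)$ is i.i.d.\ noise and $(x_{j})$ is generated by a dynamical system in the $d$-dimensional torus that satisfies an exponential concentration inequality with a fixed, sufficiently large constant. We find the largest possible mean Kantorovich distance between the empirical measure of $y_0,\ldots,y_{n-1}$ and the law of $y_0$. The answer holds up to a factor $\log n$ for every noise law, and up to constants, uniformly in the amplitude, for Ahlfors regular noise of dimension $s$. At fixed amplitude it is $n^{-1/(d+2-s)}$ if $s<\min(d,2)$, and the rate of independent samples otherwise. In particular, the term $n^{-1/4}$ in Maldonado's one-dimensional bound can be lowered to $n^{-1/3}$, and no further. For $s<d$, individual Lipschitz maps come arbitrarily close to the exponent $1/(d+2-s)$.
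\end{abstract}
\maketitle

\section{Introduction}

A chaotic signal is never measured exactly. In the observational noise model one records $y_j=T^jx+\xi_j$, and the errors $\xi_j$ do not feed back into the dynamics. Many non-uniformly hyperbolic systems satisfy concentration inequalities \cite{ChGo}. Maldonado \cite{M} showed that these inequalities pass from the signal to the record, and deduced fluctuation bounds for several statistics. We ask how strong such deductions can be.

Our main object is the empirical measure of $y_0,\ldots,y_{n-1}$. For a one-dimensional system and noise of amplitude $\varepsilon$, Theorem 3 of \cite{M} bounds its Kantorovich distance to the invariant measure $\mu$ by a quantity of order $n^{-1/4}+\varepsilon$. The exponent comes from \cite{ChCS}, and higher dimensions are left open in \cite{M}. For independent samples the rates are classical \cite{Du,AKT}, and they persist, up to logarithms, under mixing or contraction assumptions \cite{FG,Kl}. Gaussian smoothing brings the rate of independent samples to $n^{-1/2}$ in any dimension \cite{GGNP}. Under a functional inequality alone, the closest result we know is due to Bobkov and G\"otze \cite{BG}: on the line, a Poincar\'e inequality gives the upper bound $(\log n/n)^{1/3}$. We know of no earlier example in which a system with exponential concentration converges more slowly than independent uniform samples.

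We prove that, among systems with a given (large enough) concentration constant, the worst mean distance to $\mu$ is of order $n^{-1/(d+2)}$ plus the mean size of the noise. The second term is a bias, since the limit of the empirical measure is $\mu*P$, where $P$ is the law of the noise. The speed of convergence to $\mu*P$ depends on the geometry of $P$. We determine its worst case up to a factor $\log n$ for every $P$. For Ahlfors regular noise of dimension $s$ and amplitude $\varepsilon\le1/4$, we determine it up to constants: it is the rate of independent samples plus
\[
\min\left\{n^{-1/(d+2)},\ (n\varepsilon^{s})^{-1/(d+2-s)}\right\}.
\]
Thus replacing independence by concentration costs two dimensions, and each dimension of the noise gives one back. No estimator that depends continuously on the data can remove this term. The upper bounds use a familiar smoothing argument, and our main contribution is the lower bounds. They describe what follows from concentration alone; a particular system, such as the H\'enon map, may do better.

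Section 2 fixes the setting. Section 3 contains the main theorem, in which the extremal system may depend on $n$. Section 4 gives two further uses of the construction, for regular noise with $s<d$. The first is a single Lipschitz system that is nearly extremal for all large $n$. The second is the worst-case variance of the correlation sum, for small radii and large samples.

\section{Generalities}

\subsection{Dynamical systems and observational noise}
We work in $\tor=\rr^d/\zz^d$ with the flat distance $|x-y|$. Bounded subsets of $\rr^d$ fit in $\tor$ after rescaling. A \textsl{system} $(X,T,\mu)$ consists of a compact set $X\subset\tor$, a Borel map $T:X\to X$ and an invariant probability $\mu$. We put $x_j=T^jx_0$, where $x_0$ has law $\mu$. The observations are $y_j=x_j+\xi_j$, where the $\xi_j$ are i.i.d.\ with law $P$ on $\tor$ and are independent of $x_0$. The two empirical measures are
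\[
\E=\frac1n\sum_{j=0}^{n-1}\delta_{x_j},\qquad \Eobs=\frac1n\sum_{j=0}^{n-1}\delta_{y_j}.
\]

\begin{defi}[Regular noise]
Let $0\le s\le d$. A random vector $\xi$ in the unit ball of $\rr^d$ is \textsl{$s$-regular} if there is a constant $C_1$ such that
\[
C_1^{-1}t^s\le\pp(|\xi-a|\le t)\le C_1t^s
\]
for all $a$ in its support and all $0<t\le1$. For $0<\varepsilon\le1/4$, we write $P_\varepsilon$ for the law of $\varepsilon\xi$ in $\tor$.
\end{defi}

Let $A$ be the support of $P_\varepsilon$, let $A^t$ be its closed $t$-neighborhood, and put $V(t)=t^{d-s}\max(t,\varepsilon)^s$. For $y\in\tor$ and $0<t\le R$, with $C$ independent of $\varepsilon$,
\begin{gather}
P_\varepsilon(B(y,t))\le C\min(1,t/\varepsilon)^s=Ct^d/V(t),\label{mass}\\
\Leb(A^t)\le CV(t),\qquad \Leb(A^t\cap B(y,R))\le Ct^{d-s}R^s.\label{vol}
\end{gather}
For $y\in A$, inequality \eqref{mass} can be reversed up to a constant. To obtain \eqref{vol}, take a maximal $t$-separated subset of $A$ and count its points using these two mass bounds.

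\subsection{Examples}

\begin{ex}
Noise with finitely many values is $0$-regular. This includes the absence of noise.
\end{ex}

\begin{ex}
Uniform noise on the unit ball, used in \cite{M} for the solenoid, Lozi and H\'enon maps, is $d$-regular. Uniform noise on the unit sphere is $(d-1)$-regular. Cantor measures give non-integer values of $s$.
\end{ex}

\begin{ex}
Suppose that $k$ coordinates carry independent uniform errors and that the others are read exactly. This noise is $k$-regular.
\end{ex}

\subsection{Concentration inequalities}
For $K:X^n\to\rr$, let $\Lip_j(K)$ be the Lipschitz constant in the variable of index $j$, uniformly in the other variables. The process $(x_j)$ satisfies the \textsl{exponential concentration inequality} with constant $C_0$ if, for all $n$ and all $K$ for which these constants are finite,
\begin{equation}\label{exp}
\ee\, e^{K(x_0,\ldots,x_{n-1})-\ee K}\le \exp\Big(C_0\sum_{j}\Lip_j(K)^2\Big).
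\end{equation}
Applying this to $tK$ and letting $t\to0$ gives
\begin{equation}\label{var}
\Var(K)\le 2C_0\sum_j\Lip_j(K)^2 .
\end{equation}
We fix any $C_0\ge5d$ and denote by $\Sys$ the class of systems satisfying \eqref{exp}. The letters $c,C$ denote positive constants depending only on $d$ and $C_0$, and on $s$ and $C_1$ when the noise is regular. The symbol $\asymp$ means equality up to such constants.

\subsection{Kantorovich distance}
For a signed measure $\nu$ of total mass zero, put $\|\nu\|_\kappa=\sup\{\int f\dd\nu:\Lip(f)\le1\}$. The Kantorovich distance is $\kappa(\mu,\mu')=\|\mu-\mu'\|_\kappa$. Convolution with a measure multiplies this norm by at most the total variation of that measure. By Parseval's identity,
\begin{equation}\label{fourier}
\|\nu\|_\kappa^2\le\sum_{k\in\zz^d\setminus\{0\}}\frac{|\widehat\nu(k)|^2}{4\pi^2|k|^2}.
\end{equation}
For $n\ge2$ independent uniform points in a cube, the mean distance between the empirical measure and the uniform law is at least $c\gamma_n$ (see \cite{Du,AKT,BL}), where
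\[
\gamma_n=n^{-1/2}\quad(d=1),\qquad \gamma_n=(\log n/n)^{1/2}\quad(d=2),\qquad \gamma_n=n^{-1/d}\quad(d\ge3).
\]
The same holds on $\tor$, since folding $\tor$ onto $[0,1/2]^d$ is $1$-Lipschitz and preserves uniformity.

\section{Main theorem \& corollary}

The quantity to be estimated is
\[
R_n(P)=\sup_{\Sys}\ \ee\,\kappa(\Eobs,\mu*P).
\]
More generally, a \textsl{continuous estimator} is a continuous map $\widehat\mu$ from $(\tor)^n$ to the probabilities on $\tor$. For a noise law $P$ and a probability $Q$, put
\[
\Risk(\widehat\mu;P,Q)=\sup_{\Sys}\ \ee\,\kappa\big(\widehat\mu(y_0,\ldots,y_{n-1}),\mu*Q\big).
\]
Thus $R_n(P)=\Risk(\Eobs;P,P)$. The noise law enters through the number
\[
\rho_n(P)=\sup\Big\{\int f\dd P:\ \Lip(f)\le1,\ \int f\dd x=0,\ \|f\|_{2}\le n^{-1/2}\Big\}.
\]
All $L^p$ norms are taken with respect to Lebesgue measure.

\begin{thm}\label{main}
Let $n\ge2$.

\noindent\textup{(a)} For every probability $P$ on $\tor$,
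\[
c\Big(\gamma_n+\frac{\rho_n(P)}{\log n}\Big)\le R_n(P)\le C\big(\gamma_n+\rho_n(P)\big).
\]
\textup{(b)} For $s$-regular noise, uniformly in $0<\varepsilon\le1/4$,
\[
R_n(P_\varepsilon)\asymp\gamma_n+\eta,\qquad\text{where}\quad \eta=\min\left\{n^{-1/(d+2)},\ (n\varepsilon^s)^{-1/(d+2-s)}\right\}.
\]
Moreover, $\Risk(\widehat\mu;P,P_\varepsilon)\ge c\eta$ for every continuous estimator $\widehat\mu$ and every noise law $P$.
\end{thm}

At fixed amplitude, the rate $\gamma_n$ is therefore guaranteed if and only if $s\ge\min(d,2)$. For $d=3$, the worst rate is $n^{-1/5}$ with no noise, $n^{-1/4}$ with one noisy coordinate, and $n^{-1/3}$ with two or three.

\begin{rem}
The upper bounds use only \eqref{var}, so they also hold under the polynomial concentration inequalities of \cite{M}. We do not settle whether the logarithmic gap in \textup{(a)} is necessary.
\end{rem}

The lower bounds come from signals with many hidden variables. Each variable changes rarely and moves a small mass by a small distance. A fixed observable sees their effects with random signs, whereas the Kantorovich distance can choose its test function to match the signs.

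A \textsl{switch} of lifetime $\tau\in\nn$ is a stationary Markov chain on $\{0,1\}$ which, at each step, is redrawn from its stationary law with probability $1/\tau$ and otherwise keeps its value. The next lemma rests on the coupling method of Marton \cite{Mar}, in the block form used by Paulin \cite{Pa}.

\begin{lemma}\label{switch}
Let $u=(u_t)_{t\ge0}$ be i.i.d.\ in a finite set. Let $\sigma(w)=(\sigma_t(w))_{t\ge0}$, for $w$ in a countable set, be switches of lifetimes $\tau_w$, independent of each other and of $u$. Let $x_j=x_j(u,\sigma)\in\tor$ be a continuous function of the coordinates of index $t\ge j$. Assume the following.
\begin{enumerate}
\item Changing $u_t$ moves $x_j$ by at most $a_{t-j}$.
\item For every $\sigma$, changing $\sigma_t(w)$ moves $x_j$ by a distance whose mean over $u$ is at most $b_{w,t-j}$.
\end{enumerate}
Put $a=\sum_ia_i$, $b_w=\sum_ib_{w,i}$ and $\Gamma=a^2+9\sum_w\tau_wb_w^2$. Then $(x_j)$ satisfies \eqref{exp} with constant $\Gamma/8$, and $\sum_{j\ge0}|\Cov(f(x_0),f(x_j))|\le\Gamma\,\Lip(f)^2$ for every Lipschitz $f$.
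\end{lemma}

\begin{proof}
We use the Azuma--Hoeffding inequality: if the increments of a centered martingale lie conditionally in intervals of lengths $R_i$, its exponential moment is at most $\exp(\sum R_i^2/8)$.

Write $L_j=\Lip_j(K)$. Given $\sigma$, reveal the $u_t$ one at a time. The lengths for $K$ are at most $\sum_{j\le t}L_ja_{t-j}$. By Young's inequality, their squares sum to at most $a^2\sum L_j^2$.

It remains to treat $F(\sigma)=\ee(K\mid\sigma)$. Changing $\sigma_t(w)$ changes $F$ by at most $h_{w,t}=\sum_{j\le t}L_jb_{w,t-j}$. Cut $\sigma(w)$ into blocks of length $\tau_w$, and let $H_{w,q}$ be the sum of $h_{w,t}$ over block $q$. Then
\[
\sum_qH_{w,q}^2\le\tau_w\sum_th_{w,t}^2\le\tau_wb_w^2\sum_jL_j^2 .
\]
Reveal all the blocks in a sequence that respects the time order within each switch. Given two values of block $q$, couple their futures by using the same redrawings. They differ in block $q+i$ with probability at most $(1-1/\tau_w)^{(i-1)\tau_w}\le e^{1-i}$. The length attached to this block is thus at most
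\[
R_{w,q}=H_{w,q}+\sum_{i\ge1}e^{1-i}H_{w,q+i}.
\]
The coefficients sum to less than $3$, so $\sum_qR_{w,q}^2\le9\sum_qH_{w,q}^2$. This proves \eqref{exp}.

Now let $\Lip(f)=1$, and write $R^{(j)}_{w,q}$ for the lengths obtained from $K=f(x_j)$. By orthogonality of martingale increments,
\[
|\Cov(f(x_0),f(x_j))|\le\sum_{t\ge j}a_ta_{t-j}+\sum_{w,q}R^{(0)}_{w,q}R^{(j)}_{w,q}.
\]
Sum over $j$, using $\sum_jR^{(j)}_{w,q}\le3\tau_wb_w$ and $\sum_qR^{(0)}_{w,q}\le3b_w$.
\end{proof}

The covariance bound is the additional hypothesis of \cite[Theorem 3]{M}. All our examples therefore satisfy that hypothesis too.

\begin{lemma}\label{model}
Let $z_1,\ldots,z_N\in\tor$ and $v\in\rr^d$, with $n|v|^2\le N$. Let the $u_t$ be i.i.d.\ uniform on $\{1,\ldots,N\}$, and let $\sigma(1),\ldots,\sigma(N)$ be switches of lifetime $n$, all these objects being independent. Put
\begin{equation}\label{ideal}
x^\circ_j=z_{u_j}+\sigma_j(u_j)\,v .
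\end{equation}
For every small $\zeta>0$, there is a system in $\Sys$ whose orbit can be realized with $|x_j-x_j^\circ|\le\zeta$ for all $j$.
\end{lemma}

\begin{proof}
The variables $\omega_t=(u_t,\sigma_t(1),\ldots,\sigma_t(N))$ form a stationary Markov chain. Label its states $0,\ldots,M-1$, and write $x_j^\circ=z(\omega_j)$. With $e_1$ the first basis vector, define
\[
\Pi(\omega_0,\omega_1,\ldots)=z(\omega_0)+\zeta e_1\sum_{i\ge0}2\omega_i(2M)^{-i-1}.
\]
The series lies in $[0,1)$ and determines the sequence. Since $z$ takes finitely many values, $\Pi$ is injective for small $\zeta$. Let $X$ be its image, let $T$ be the shift transported by $\Pi$, and let $\mu$ be the law of $\Pi(\omega)$.

Lemma \ref{switch} applies with $a\le\sqrt d/2+\zeta$ and $b_w\le|v|/N+\zeta$. Indeed, $\sigma_j(w)$ affects $x_j^\circ$ only when $u_j=w$. If $\zeta\le\min(1/2,(nN)^{-1/2})$, then $\Gamma/8\le(d+36)/8\le C_0$.
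\end{proof}

These systems are piecewise affine expanding maps of Cantor sets, with Markov measures. By letting $\zeta\to0$, we may compute lower bounds for continuous statistics directly in the model \eqref{ideal}, taking for $\mu$ the law of $x_0^\circ$.

For $0<\ell\le1$, let $\psi_\ell$ be the uniform probability density on $[0,\ell)^d$. Put $\Lambda_\ell=\psi_\ell*\check\psi_\ell$, where the check denotes reflection in the origin. The density $\Lambda_\ell$ is even, bounded by $\ell^{-d}$ and supported in $B(0,\sqrt d\,\ell)$. Also $\Lambda_1\equiv1$.

\begin{lemma}\label{key}
Let $0<\ell\le1/2$, $\Lip(f)\le1$ and $\|f\|_2\le n^{-1/2}$. For all $P$, $Q$ and every continuous estimator,
\[
\Risk(\widehat\mu;P,Q)\ge c\,\Big|\int f*(\Lambda_\ell-\Lambda_{2\ell})\dd Q\Big| .
\]
\end{lemma}

\begin{proof}
Fix $1\le i\le d$. Put $v=\ell e_i$, $D_i=\delta_{v}-\delta_0$ and $N=\lceil n\ell^2\rceil$.

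\textsl{Step 1: random signs.} We use a hypercube of hypotheses, as in Assouad's method \cite{Ts}. Choose $\theta$ uniformly in $\{-1,1\}^N$. In \eqref{ideal}, let the stationary law of $\sigma(w)$ give mass $1/2+\theta_w/4$ to $1$. The law of $x_0^\circ$ is then
\[
\mu_\theta=\bar\mu+\frac1{4N}\sum_w\theta_w\,\delta_{z_w}*D_i,
\]
where $\bar\mu$ does not depend on $\theta$. Let $\mathcal G$ be generated by the $u_t$, the $\xi_t$, the switches and their redrawing times, up to time $n-1$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal G$. The estimator is $\mathcal G$-measurable, so
\[
2\,\Risk(\widehat\mu;P,Q)\ge\ee\,\|(\mu_\theta-\mu_{\theta'})*Q\|_\kappa .
\]
The differences $\theta_w-\theta'_w$ are i.i.d.\ and symmetric. With probability $(1-1/n)^{n-1}\ge1/e$, the switch $\sigma(w)$ is never redrawn. In that case the conditional law of $\theta_w$ has weights $1/4$ and $3/4$. Hence $\ee|\theta_w-\theta_w'|\ge3/(4e)$. Write $\theta_w-\theta'_w=\varsigma_w|\theta_w-\theta_w'|$, with independent uniform signs $\varsigma_w$. Jensen's inequality, given the signs, yields
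\[
\Risk(\widehat\mu;P,Q)\ge\frac cN\,\ee\,\Big\|\sum_w\varsigma_w\,\delta_{z_w}*D_i*Q\Big\|_\kappa .
\]

\textsl{Step 2: random locations.} The last bound holds for all $z_1,\ldots,z_N$, so we may average it over independent uniform $z_w$. If $|h|\le1$, then $\Lip(h*\check\psi_\ell)\le2\sqrt d/\ell$. Therefore $\|\nu\|_\kappa\ge c\ell\|\nu*\psi_\ell\|_1$ for every $\nu$ of mass zero. Put $q_i=Q*D_i*\psi_\ell$. By translation invariance and Khintchine's inequality,
\[
\Risk(\widehat\mu;P,Q)\ge\frac{c\ell}N\,\ee\Big(\sum_wq_i(z_w)^2\Big)^{1/2}.
\]
We need an elementary case of the estimates for such sums in \cite{JS}. Suppose that $\|g\|_\infty\le\ell$ and $\|g\|_2\le2n^{-1/2}$. The Cauchy--Schwarz inequality, independence and Jensen's inequality give
\[
\ee\Big(\sum_wq_i(z_w)^2\Big)^{1/2}\ge\sum_w\ee\,\frac{|q_i(z_w)g(z_w)|}{\big(\ell^2+\sum_{w'\ne w}g(z_{w'})^2\big)^{1/2}}\ge\frac{N\|q_ig\|_1}{\big(\ell^2+4(N-1)/n\big)^{1/2}}.
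\]
The last denominator is at most $\sqrt5\,\ell$. Consequently
\begin{equation}\label{qg}
\Risk(\widehat\mu;P,Q)\ge c\,\|q_ig\|_1 .
\end{equation}

\textsl{Step 3: choice of $g$.} Let $m_i=\frac14(\delta_{-\ell e_i}+2\delta_0+\delta_{\ell e_i})=\delta_0-\frac14D_i*\check D_i$. Then $\Lambda_{2\ell}=\Lambda_\ell*m_1*\cdots*m_d$. Telescoping this product gives
\[
\int f*(\Lambda_\ell-\Lambda_{2\ell})\dd Q=\frac14\sum_{i=1}^d\int q_ig_i\dd x,\qquad g_i=f*D_i*\psi_\ell*m_1*\cdots*m_{i-1}.
\]
We have $\|g_i\|_\infty\le\ell$ and $\|g_i\|_2\le2n^{-1/2}$, so \eqref{qg} applies to each term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textsl{Upper bound in \textup{(a)}.} We first show that
\begin{equation}\label{dual}
\rho_n(P)=\inf\Big\{\|P-(1+g)\dd x\|_\kappa+n^{-1/2}\|g\|_2:\ g\in L^2,\ \int g\dd x=0\Big\}.
\end{equation}
The $1$-Lipschitz functions $f$ of mean zero form a compact convex subset of $C(\tor)$. The expression $\int f\dd P-\int fg\dd x+n^{-1/2}\|g\|_2$ is continuous, affine in $f$ and convex in $g$. Its infimum over $g$ equals $\int f\dd P$ if $\|f\|_2\le n^{-1/2}$, and $-\infty$ otherwise. So \eqref{dual} follows from the minimax theorem.

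Put $\nu=\E-\mu$. Applying \eqref{var} to averages of sines and cosines gives $\ee|\widehat\nu(k)|^2\le16\pi^2C_0|k|^2/n$. By \eqref{fourier}, $\ee\|\nu*g\|_\kappa^2\le4C_0\|g\|_2^2/n$. Also $\nu*1=0$, and $\nu$ has total variation at most $2$. Hence \eqref{dual} gives
\begin{equation}\label{signal}
\ee\,\kappa(\E*P,\mu*P)\le C\rho_n(P).
\end{equation}

For $\nu'=\Eobs-\E*P$ we follow \cite{BL}. Given the orbit, $\widehat{\nu'}(k)$ is an average of $n$ independent centered variables of variance at most $1$. Smoothing by a Gaussian of variance $t$ and using \eqref{fourier}, we get
\[
\ee\|\nu'\|_\kappa\le2\sqrt{dt}+\Big(\frac1n\sum_{k\ne0}\frac{e^{-4\pi^2t|k|^2}}{4\pi^2|k|^2}\Big)^{1/2}.
\]
For $t=n^{-2/d}$, this is at most $C\gamma_n$.

\textsl{Lower bound in \textup{(a)}.} In \eqref{ideal}, take $v=0$ and let the $z_w$ form a regular grid. As the mesh tends to zero, the observations converge to i.i.d.\ uniform points and $\mu*P$ converges to Lebesgue measure. Thus $R_n(P)\ge c\gamma_n$.

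Now take $f$ as in the definition of $\rho_n(P)$, and put $m=\lceil\log_2n\rceil$. Then $f*\Lambda_1=0$ and $\|f-f*\Lambda_{2^{-m}}\|_\infty\le\sqrt d/n$. Summing Lemma \ref{key} over $\ell=2^{-1},\ldots,2^{-m}$ gives $\rho_n(P)\le\sqrt d/n+CmR_n(P)$. Since $1/n\le C\gamma_n\le CR_n(P)$, part (a) follows.

\textsl{Upper bound in \textup{(b)}.} The number $\eta$ solves $\eta^2V(\eta)=1/n$. In \eqref{dual}, take $1+g=P_\varepsilon*\psi_\eta$. The first term is at most $\sqrt d\,\eta$. By \eqref{mass},
\[
\|g\|_2^2\le\|P_\varepsilon*\psi_\eta\|_\infty\le C/V(\eta)=Cn\eta^2 .
\]
Hence $\rho_n(P_\varepsilon)\le C\eta$.

\textsl{Lower bound in \textup{(b)}.} We choose $f$ so that only boundedly many scales matter. Put $t=\eta$ if $s<d$, and $t=\max(\eta,\varepsilon)$ if $s=d$. In both cases $\eta\le t\le1$ and $V(t)=V(\eta)$. Let
\[
F(y)=\big(1-\dist(y,A)/t\big)_+ .
\]
By \eqref{vol}, the function $f=c\eta F$ is admissible in Lemma \ref{key} when $c$ is small.

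Let $\ell_-$ be the largest power of $2$ not exceeding $t/(64\sqrt d)$. Then $F*\Lambda_{\ell_-}\ge63/64$ on $A$. For $t\le\ell\le1$, \eqref{vol} bounds $F*\Lambda_\ell$ by $C(t/\ell)^{d-s}$ if $s<d$, and by $C(t/\ell)^d$ if $s=d$. Moreover $F*\Lambda_1\le31/32$, because $F\le7/8$ wherever the first coordinate lies in $[3/8,5/8]$. So there is a power of two $\ell_+\le\min(1,Ct)$, larger than $\ell_-$, with $F*\Lambda_{\ell_+}\le31/32$ everywhere. We obtain
\[
\int f*(\Lambda_{\ell_-}-\Lambda_{\ell_+})\dd P_\varepsilon\ge c\eta/64,\qquad \ell_+/\ell_-\le C .
\]
Summing Lemma \ref{key} over the powers of $2$ in $[\ell_-,\ell_+)$ gives $\Risk(\widehat\mu;P,P_\varepsilon)\ge c\eta$. Together with $R_n(P_\varepsilon)\ge c\gamma_n$, this proves (b).
\end{proof}

We can now give the optimal form of \cite[Theorem 3]{M}, in every dimension.

\begin{coro}
For every noise law and every $n\ge2$,
\[
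\sup_{\Sys}\ \ee\,\kappa(\Eobs,\mu)\asymp n^{-1/(d+2)}+\ee|\xi_0| .
\]
Every continuous estimator of $\mu$ has worst-case mean error at least $cn^{-1/(d+2)}$ over $\Sys$.
\end{coro}

\begin{proof}
The measure $\delta_0$ is $0$-regular, so \eqref{signal} gives $\ee\,\kappa(\E,\mu)\le C\rho_n(\delta_0)\le Cn^{-1/(d+2)}$. Also $\kappa(\Eobs,\E)\le n^{-1}\sum|\xi_j|$, with equality when $X$ is a single point. The remaining lower bound is the last assertion of Theorem \ref{main}, with $P_\varepsilon=\delta_0$.
\end{proof}

Deviations above this mean are controlled by \cite[Proposition 3]{M}.

\section{Applications}

\subsection{Empirical measure of a single Lipschitz system}
The systems of Lemma \ref{model} depend on $n$, and we have no uniform bound on their Lipschitz constants. One might therefore hope for a better exponent for each fixed Lipschitz map, with a constant depending on the system. The next result excludes this.

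\begin{thm}\label{single}
Fix an $s$-regular noise with $s<d$, an amplitude $0<\varepsilon\le1/4$ and a number $\chi>1/(d+2-s)$. There is a system $(X,T,\mu)$, with $X\subset[0,1/4]^d$ and $T$ Lipschitz, that satisfies \eqref{exp} for some constant and such that
\[
\ee\,\kappa(\Eobs,\mu*P_\varepsilon)\ge n^{-\chi}\qquad\text{for all large }n.
\]
\end{thm}

The map will be a shift that erases the value of a switch before it is magnified to a large scale. We place the phase space by random translations, a device familiar from dimension theory \cite{JPS}.

\begin{proof}
\textsl{The symbolic system.} Let $G\ge4$ be an integer, $M=G^d$ and $J=M-1$. Let $1/\lambda$ be the least positive integer with $M\lambda^{d-s}\le c_1$, where $c_1$ is a small constant independent of $G$. Note that $\lambda G\le c_1^{1/d}$.

The alphabet $\mathcal A$ consists of $J-1$ ordinary letters and two stars $*_0,*_1$. Let $S:\mathcal A^{\nn}\to\mathcal A^{\nn}$ shift a sequence and then replace its first star, if there is one, by $*_0$. The first $i$ letters of $S\omega$ depend only on the first $i+1$ letters of $\omega$.

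Let the $u_t$ be i.i.d.\ uniform on $J$ symbols, namely the ordinary letters and an unmarked star $*$. To each word $w$ of $k\ge0$ ordinary letters, attach an independent switch $\sigma(w)$ with uniform stationary law and lifetime
\[
\tau_k=(J\lambda^{-2})^k .
\]
We obtain $\omega^{(j)}\in\mathcal A^\nn$ from $(u_j,u_{j+1},\ldots)$ by marking the stars. The first star gets the mark $0$. A later star, at time $t$, gets the mark $\sigma_t(w)$, where $w$ is the word between it and the preceding star. The sequence $(\omega^{(j)})$ is stationary, and $\omega^{(j+1)}=S\omega^{(j)}$.

\textsl{The embedding.} Divide $[0,1/8]^d$ into $M$ equal cubes, and let $I_e$, $e\in\mathcal A$, be the concentric cubes of side $1/(16G)$. Given points $U_{i,e}\in I_e$, to be chosen below, put
\[
\Pi(\omega)=\sum_{i\ge0}\lambda^iU_{i,\omega_i}.
\]
If two sequences first differ at index $i$, the distance between their images lies between $\lambda^i/(32G)$ and $\sqrt d\,\lambda^i$, provided $c_1$ is small. Hence $T=\Pi S\Pi^{-1}$ is Lipschitz on $X=\Pi(\mathcal A^\nn)\subset[0,1/4]^d$. Put $x_j=\Pi(\omega^{(j)})$, and let $\mu$ be the law of $x_0$.

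\textsl{Concentration.} Changing $u_t$ preserves the first $t-j$ letters of $\omega^{(j)}$, so Lemma \ref{switch} applies with $a_i=\sqrt d\,\lambda^i$. If $w$ has length $k$, changing $\sigma_t(w)$ affects $x_j$ only when $t-j>k$ and $u_{t-k-1}\cdots u_t={*}w{*}$. We may thus take $b_{w,i}=\sqrt d\,J^{-k-2}\lambda^i$ for $i>k$, and $b_{w,i}=0$ otherwise. Then
\[
\sum_w\tau_wb_w^2\le d\sum_{k\ge0}(J-1)^k(J\lambda^{-2})^k(\lambda/J)^{2k}=dJ ,
\]
and \eqref{exp} holds for some constant.

\textsl{A test function.} Fix $k$, and put $m=k+2$ and $\ell=\sqrt d\,\lambda^m$. For $\alpha\in\mathcal A^m$, let $[\alpha]\subset X$ be the image of the corresponding cylinder. It lies within distance $\ell$ of $z_\alpha=\sum_{i<m}\lambda^iU_{i,\alpha_i}$, and $\mu[\alpha]\le J^{-m}$. Let $\mathcal W_k$ be the set of words ${*_0}\,w\,{*_b}$, where $w$ consists of $k$ ordinary letters and $b\in\{0,1\}$. Each has measure $J^{-m}/2$, and their total measure is $p_k=(J-1)^kJ^{-m}$. We measure the overlap caused by the noise by
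\[
O_k=\frac1{|\mathcal W_k|}\sum_{\alpha\in\mathcal W_k}\ \sum_{\beta\in\mathcal A^m\setminus\{\alpha\}}P_\varepsilon\big\{\xi:\ z_\beta-z_\alpha+\xi\in A^{3\ell}\big\}.
\]
Let $\mathcal W\subset\mathcal W_k$ be the random set of words for which $b=\sigma_{k+1}(w)$. Consider the $1$-Lipschitz function
\[
f(y)=\min\big\{\ell,\ (2\ell-\dist(y,Z))_+\big\},\qquad Z=\bigcup_{\alpha\in\mathcal W}(z_\alpha+A).
\]
If $x_j\in[\alpha]$ with $\alpha\in\mathcal W$, then $f(y_j)=\ell$. This event has probability $p_k(1+(1-1/\tau_k)^j)/2$. So, for $n\le\tau_k$,
\[
\ee\int f\dd\Eobs\ge\ell p_k\Big(\frac12+\frac1{2e}\Big).
\]
If instead $x\in[\beta]$ with $\beta\notin\mathcal W$ and $f(x+\xi)>0$, then $z_\beta-z_\alpha+\xi\in A^{3\ell}$ for some $\alpha\in\mathcal W$. Hence
\[
\int f\dd(\mu*P_\varepsilon)\le\ell\big(p_k/2+J^{-m}|\mathcal W_k|O_k\big)=\ell p_k(1/2+2O_k).
\]
Subtracting, we obtain
\begin{equation}\label{good}
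\ee\,\kappa(\Eobs,\mu*P_\varepsilon)\ge\ell p_k/20\qquad\text{if } n\le\tau_k\text{ and }O_k\le1/20 .
\end{equation}

\textsl{Choice of the translations.} Take the $U_{i,e}$ independent and uniform in $I_e$. Write $O_k=\sum_{i<m}O_{k,i}$, where $O_{k,i}$ collects the pairs $\alpha,\beta$ that first differ at index $i$. It depends only on the translations of levels $i,\ldots,m-1$.

Fix $\alpha$, $\xi$ and the letters $\beta_{i+1},\ldots,\beta_{m-1}$. Condition on all translations except the $U_{i,e}$ with $e\ne\alpha_i$. When $\beta_i=e$, we have $z_\beta-z_\alpha+\xi=y+\lambda^iU_{i,e}$, where $y$ does not depend on $e$. The cubes $y+\lambda^iI_e$ are disjoint, have volume $16^{-d}\lambda^{id}/M$, and lie in $B(y,3\sqrt d\,\lambda^i)$. By \eqref{vol},
\[
\sum_{e\ne\alpha_i}\pp\big(y+\lambda^iU_{i,e}\in A^{3\ell}\big)\le CM\lambda^{(m-i)(d-s)},
\]
with $C$ independent of $G$. There are $M^{m-i-1}$ choices of the later letters, so $\ee\, O_{k,i}\le Cc_1^{m-i}$. We fix $c_1$ small enough that $\ee\, O_k\le1/80$.

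Split $O_k=O_k'+O_k''$, where $O'_k$ contains the terms with $m-i\le k^{1/4}$. Since $\sum_k\ee\, O_k''<\infty$, we have $O_k''\to0$ almost surely. Each event $\{O_k'\le1/40\}$ has probability at least $1/2$. For large $k_0$, the interval $[k_0,k_0+\sqrt{k_0}]$ contains at least $ck_0^{1/4}$ indices $k$ for which these events involve disjoint sets of levels, and are therefore independent. By the Borel--Cantelli lemma, we can fix the translations so that, for every large $k_0$, this interval contains some $k$ with $O_k\le1/20$.

\textsl{Conclusion.} Given a large $n$, let $k_0$ be the least integer with $\tau_{k_0}\ge n$, and apply \eqref{good} to such a $k$. We get
\[
\ee\,\kappa(\Eobs,\mu*P_\varepsilon)\ge n^{-\chi_G+o(1)},\qquad \chi_G=\frac{\log(1/\lambda)+\log(J/(J-1))}{\log J+2\log(1/\lambda)} .
\]
As $G\to\infty$, the ratio $\log J/\log(1/\lambda)$ tends to $d-s$. Hence $\chi_G<\chi$ for large $G$.
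\end{proof}

\subsection{Correlation dimension}
Let $\phi:\rr\to[0,1]$ be Lipschitz, equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. The smoothed correlation sum, from which one estimates the correlation dimension, is
\[
K_{n,r}=\frac1{n^2}\sum_{i\ne j}\phi_r(y_i-y_j),\qquad \phi_r(y)=\phi(1-|y|/r).
\]
Theorem 5 of \cite{M} bounds its variance by a constant times $1/(r^2n)$. In the range below, that bound is optimal for finitely valued noise and for $r\ge\varepsilon$. Otherwise it improves by exactly the factor $(r/\varepsilon)^{2s}$. Constants may now also depend on $\phi$.

\begin{thm}
Let the noise be $s$-regular with $s<d$ and amplitude $0<\varepsilon\le1/4$, and put $p=\min(1,r/\varepsilon)^s$. There is $r_0>0$, independent of $\varepsilon$, such that for $r\le r_0$ and $n\ge\max(r^{-2},1/p)$,
\[
\sup_{\Sys}\ \Var(K_{n,r})\asymp\frac{p^2}{r^2n}.
\]
\end{thm}

\begin{proof}
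Let $\Phi(z)=\ee\,\phi_r(z+\xi_0-\xi_1)$, which is an even function. The function $\phi_r$ is $C/r$-Lipschitz and vanishes outside $B(0,2r)$. So \eqref{mass} gives $\ee\,\phi_r(z+\xi_0)\le Cp$ for all $z$, and $\Lip(\Phi)\le Cp/r$.

The mean of $K_{n,r}$ given the orbit is $n^{-2}\sum_{i\ne j}\Phi(x_i-x_j)$. By \eqref{var}, its variance is at most $Cp^2/(r^2n)$. Given the orbit, two terms $\phi_r(y_i-y_j)$ are independent if they share no index. Their covariance is at most $Cp^2$ if they share one index, and at most $Cp$ if they share two. The conditional variance is thus at most $C(p^2/n+p/n^2)\le Cp^2/n$. This proves the upper bound.

For the lower bound, regularity gives $\Phi(0)\ge cp$. If $L\ge1$ and $Lr\le1/2$, the average of $\Phi$ over $B(0,Lr)$ is at most
\[
CL^{-d}\,\pp\big(|\xi_0-\xi_1|\le(L+2)r\big)\le CL^{s-d}p .
\]
Fix $L$ large and put $r_0=1/(2L)$. Then $\Phi\le\Phi(0)/2$ at some point of $B(0,Lr)$. Divide the segment from $0$ to this point into at most $2Lr\sqrt n$ steps of length at most $n^{-1/2}$. One of the steps, say from $z$ to $z+v$, satisfies
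\[
|\Phi(z+v)-\Phi(z)|\ge\frac{cp}{r\sqrt n}.
\]
Use the model \eqref{ideal} with $N=2$, $z_1=0$, $z_2=z$ and uniform switches. For $b\in\{0,1\}$, consider the event that $\sigma_t(1)=0$ and $\sigma_t(2)=b$ for all $t<n$. It has probability at least $(2e)^{-2}$, and on it
\[
\ee(K_{n,r}\mid\sigma)=\frac{n-1}{2n}\big(\Phi(0)+\Phi(z+bv)\big).
\]
Therefore $\Var(K_{n,r})\ge\Var\big(\ee(K_{n,r}\mid\sigma)\big)\ge cp^2/(r^2n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKT}
M.~Ajtai, J.~Koml\'os, and G.~Tusn\'ady.
\newblock On optimal matchings.
\newblock {\em Combinatorica}, 4:259--264, 1984.

\bibitem{BG}
S.~G. Bobkov and F.~G\"otze.
\newblock Concentration of empirical distribution functions with applications to non-i.i.d.\ models.
\newblock {\em Bernoulli}, 16:1385--1414, 2010.

\bibitem{BL}
S.~G. Bobkov and M.~Ledoux.
\newblock A simple Fourier analytic proof of the AKT optimal matching theorem.
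\newblock {\em Ann. Appl. Probab.}, 31:2567--2584, 2021.

\bibitem{ChCS}
J.-R. Chazottes, P.~Collet, and B.~Schmitt.
\newblock Statistical consequences of the Devroye inequality for processes. Applications to a class of non-uniformly hyperbolic dynamical systems.
\newblock {\em Nonlinearity}, 18:2341--2364, 2005.

\bibitem{ChGo}
J.-R. Chazottes and S.~Gou\"ezel.
\newblock Optimal concentration inequalities for dynamical systems.
\newblock {\em Comm. Math. Phys.}, 316:843--889, 2012.

\bibitem{Du}
R.~M. Dudley.
\newblock The speed of mean Glivenko--Cantelli convergence.
\newblock {\em Ann. Math. Statist.}, 40:40--50, 1969.

\bibitem{FG}
N.~Fournier and A.~Guillin.
\newblock On the rate of convergence in Wasserstein distance of the empirical measure.
\newblock {\em Probab. Theory Related Fields}, 162:707--738, 2015.

\bibitem{GGNP}
Z.~Goldfeld, K.~Greenewald, J.~Niles-Weed, and Y.~Polyanskiy.
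\newblock Convergence of smoothed empirical measures with applications to entropy estimation.
\newblock {\em IEEE Trans. Inform. Theory}, 66:4368--4391, 2020.

\bibitem{JS}
W.~B. Johnson and G.~Schechtman.
\newblock Sums of independent random variables in rearrangement invariant function spaces.
\newblock {\em Ann. Probab.}, 17:789--808, 1989.

\bibitem{JPS}
T.~Jordan, M.~Pollicott, and K.~Simon.
\newblock Hausdorff dimension for randomly perturbed self affine attractors.
\newblock {\em Comm. Math. Phys.}, 270:519--544, 2007.

\bibitem{Kl}
B.~R. Kloeckner.
\newblock Empirical measures: regularity is a counter-curse to dimensionality.
\newblock {\em ESAIM Probab. Stat.}, 24:408--434, 2020.

\bibitem{M}
C.~Maldonado.
\newblock Fluctuation bounds for chaos plus noise in dynamical systems.
\newblock arXiv:1112.3696, 2011.

\bibitem{Mar}
K.~Marton.
\newblock Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration.
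\newblock {\em Ann. Probab.}, 24:857--866, 1996.

\bibitem{Pa}
D.~Paulin.
\newblock Concentration inequalities for Markov chains by Marton couplings and spectral methods.
\newblock {\em Electron. J. Probab.}, 20, no.~79, 2015.

\bibitem{Ts}
A.~B. Tsybakov.
\newblock {\em Introduction to nonparametric estimation}.
\newblock Springer, New York, 2009.

\end{thebibliography}

\end{document}
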